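\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\B}{\mathcal B}
\newcommand{\s}{\mathfrak s}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On exponential instability and the sharp finite element rate for time-optimal controls of the heat equation with mixed and endpoint constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study the problem of steering the heat equation, on a convex domain in dimension two or three, into an $L^2$-ball with center in $H^1_0$ in minimal time. The control acts on the whole domain under pointwise mixed constraints, and there is no Tikhonov term. The only condition imposed on the solution is the linearized Slater condition. We show that the optimal control is exponentially unstable: near every such ball, its $L^1$-modulus of continuity with respect to the target has exact order $1/|\log\delta|$. For finite elements that are piecewise constant in time and piecewise linear on quasi-uniform meshes in space, the optimal times converge with order $\tau+h^2$ and the controls with order $1/|\log(\tau+h^2)|$. The logarithm cannot be avoided. The worst error over any open set of such balls is at least $c/|\log h|$, and any prescribed faster rate fails for a Baire-generic ball. In particular, the structural assumption behind the known algebraic rates fails generically, for every positive exponent.}

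\section{Introduction}

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded convex domain with boundary $\Gamma$, and put $V=H^1_0(\Omega)$ and $Q_T=\Omega\times(0,T)$. The norm and the scalar product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. Given $y_0\in V$, $a<b$ and $\alpha\ge0$, we look for a time $T>0$, a control $w$ and a state $y$ solving
\[
(P)\qquad
\begin{cases}
T\to\min,\\
\partial_ty-\Delta y=w\ \text{ in }Q_T,\quad y=0\ \text{ on }\Gamma\times(0,T),\quad y(0)=y_0,\\
a\le w+\alpha y\le b\ \text{ a.e. in }Q_T,\\
H(y(T)):=\frac12\|y(T)-y_\Omega\|^2-\frac12\lambda^2\le0 .
\end{cases}
\]
The pair $\B=(y_\Omega,\lambda)\in V\times(0,\infty)$ is called the target ball. All other data are kept fixed. With $A=-\Delta+\alpha$, the substitutions $\zeta(s)=y(Ts)$ and $v(s)=(w+\alpha y)(Ts)$, used by Khanh and Kien \cite{KK}, turn $(P)$ into
\[
(P'')\qquad T\to\min,\qquad \partial_s\zeta+TA\zeta=Tv,\quad\zeta(0)=y_0,\quad v\in K,\quad H(\zeta(1))\le0,
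\]
where $K=\{v\in L^\infty(Q_1):a\le v\le b\}$. Its optimal control $v_*$ is bang-bang, and the switches are located at the zeros of an adjoint state $\varphi_*$.

Space-time discretizations of such problems, with time step $\tau$ and mesh size $h$, were studied in \cite{BPV1,BPV2,KK}. The first of these papers needs a Tikhonov term. In the second, Bonifacius, Pieper and Vexler treated bang-bang controls. Up to logarithms, they obtained the order $\tau+h^2$ for the optimal time when the controls are discretized variationally. For cellwise constant controls they obtained $\tau+h^{3/2}$ under a condition on the switching set. Their algebraic rates for the controls rest on the structural assumption
\begin{equation}\label{SA}
|\{|\varphi_*|\le\delta\}|\le C\delta^\kappa\quad\text{for all }\delta>0,
\end{equation}
and they left the best value of $\kappa>0$ for distributed controls as an open problem. Conditions of this type, or related growth conditions, also underlie the error and stability estimates in \cite{vDH,DH,DJV}. Khanh and Kien \cite{KK} set out to avoid conditions on the nodal set. Under a second-order condition they derived the order $h+|\log\tau|(\tau+h^2)$ for the time and algebraic rates for controls and states, whereas their computations show the order $\tau+h^2$ for the time. As we explain in Subsection 2.2, that second-order condition cannot be satisfied. Without additional conditions, the controls are known to converge \cite{BPV2} (see \cite{DW} for qualitative stability), but to our knowledge no rate has been established.

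The aim of this paper is to find the rate which holds without a structural or second-order condition. We call a ball \emph{regular} if it is reachable, does not contain $y_0$, and satisfies the linearized Slater condition of \cite{BPV2,KK}. For regular balls, and for the scheme of \cite{KK} on quasi-uniform triangulations of a convex polytope or a convex $C^2$ domain, we prove the following.
\begin{itemize}
\item The map $\B\mapsto v_*\in L^1(Q_1)$ has local modulus of continuity $C/|\log\delta|$, and no better one on any open set (Theorem \ref{stab}).
\item The discrete optimal times converge with order $\tau+h^2$, and the discrete controls converge in $L^1(Q_1)$ with order $1/|\log(\tau+h^2)|$ (Theorem \ref{main}$(i)$).
\item On every open set of balls the worst control error is at least $c/|\log h|$ for all fine meshes. Any prescribed rate $o(1/|\log h|)$ fails for a Baire-generic ball (Theorem \ref{main}$(ii)$, $(iii)$). For a generic ball, \eqref{SA} fails for every $\kappa>0$ (Corollary \ref{cor}).
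\end{itemize}
Thus the number of unknowns needed to reach a given accuracy grows polynomially for the optimal time, and exponentially, in the worst case, for the optimal control. Openness and genericity refer to $V\times(0,\infty)$, the class of targets used in \cite{BPV2,KK}. The lower bounds make no claim about an individual ball, such as one centered at the origin.

The instability comes from a weak angular oscillation of the adjoint state which is hidden, near the final time, below a stronger and faster one. Backwards in time the faster oscillation dies out first, and the weak one then decides the control. The heat flow erases almost all effects of this decision before the final time. Angular frequencies were used to produce exponential instability in an inverse problem by Mandache \cite{Man}. Building a target from a prescribed adjoint state is a known device; see Christof \cite{Chr} and the references there. To pass from instability to a lower bound for the scheme, we use Brouwer's theorem to construct two balls which have \emph{the same} discrete problem and different optimal controls.

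Section 2 deals with the continuous problem and its dependence on the target. Section 3 contains the upper and lower error estimates and ends with an example.

\section{Results for the continuous problem}

\subsection{State and adjoint equations}

The following assumption is in force throughout.

\medskip
\noindent$(H1)$ $\Omega\subset\mathbb R^N$ is bounded and convex, $N\in\{2,3\}$, and $y_0\in V$.
\medskip

The operators $\Delta$ and $A$ carry Dirichlet conditions, so their domain is $H^2(\Omega)\cap V$. We write $G_t$ for the heat kernel of $\mathbb R^N$ and $B(x,r)$ for Euclidean balls. The positive constants $c,C$ may change from line to line. The terminal state of $(P'')$ is
\[
z(T,v)=e^{-TA}y_0+T\int_0^1e^{-T(1-s)A}v(s)\,ds .
\]
The integral term is bounded in $D(A^{3/4})$ for $v\in K$ and bounded $T$. By interpolation,
\begin{equation}\label{zV}
\|z(T,v)\|_V\le C,\qquad \|z(T,v)-z(T,v')\|_V\le C\|z(T,v)-z(T,v')\|^{1/3}\qquad(v,v'\in K).
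\end{equation}
The maps $z(\cdot,v):[0,\infty)\to L^2(\Omega)$, $v\in K$, are equicontinuous. They are $C^1$ on $(0,\infty)$, with derivatives locally bounded uniformly in $v$.

For $p\in L^2(\Omega)$ we put
\[
\psi_p(t)=e^{t\Delta}p,\qquad\varphi_{T,p}(s)=e^{-T(1-s)A}p,\qquad v_{T,p}=\s(\varphi_{T,p}),
\]
where $\s(r)=a$ for $r>0$ and $\s(r)=b$ for $r\le0$. Then $\varphi_{T,p}(s)=e^{-\alpha t}\psi_p(t)$ for $t=T(1-s)$, and
\begin{equation}\label{dual}
(z(T,v)-z(T,v'),p)=T\int_{Q_1}\varphi_{T,p}\,(v-v').
\end{equation}

The next lemma replaces \eqref{SA}. It combines the frequency function of Poon \cite{Poon} and Phung and Wang \cite{PW} with analyticity in space, in the spirit of \cite{AEWZ}.

\begin{lemma}\label{sub}
Let $c_0,\bar T>0$. There is $C>0$ such that, whenever $\|p\|\ge c_0$, $\|p\|_V\le1/c_0$, $0<T\le\bar T$ and $0<\delta\le1/2$,
\begin{equation}\label{level}
|\{(x,s)\in Q_1:|\varphi_{T,p}|\le\delta\}|\le\frac C{|\log\delta|}.
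\end{equation}
Consequently, for $v\in K$,
\begin{equation}\label{L1}
\int_{Q_1}|\varphi_{T,p}||v-v_{T,p}|\le\delta\quad\Longrightarrow\quad\|v-v_{T,p}\|_{L^1(Q_1)}\le\frac C{|\log\delta|}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\|p\|=1$. Write $\psi=\psi_p$ and fix $t\in(0,\bar T]$. We claim that
\begin{equation}\label{log2}
\int_\Omega\big(\log^-|\psi(x,t)|\big)^2dx\le Ct^{-2}.
\end{equation}
Let $x_0\in\Omega$ and $r=\min\{\frac12,\frac1{23}\dist(x_0,\Gamma)\}$.

\emph{Step 1: a point where $\psi$ is not too small.} For $0<\epsilon\le t$ set
\[
I(t')=\int_\Omega\psi(x,t')^2\,G_{t-t'+\epsilon}(x-x_0)\,dx,\qquad0\le t'\le t .
\]
On a convex domain, $\log I$ is a convex function of $\log(t-t'+\epsilon)$. This is the monotonicity of the frequency function \cite{PW,Poon}. It passes from smooth to general convex domains by exhaustion.

Jensen's inequality gives $\|\psi(t/2)\|^2\ge e^{-t\|\nabla p\|^2}\ge c$. Hence $I(t/2)\ge e^{-C/t}$ and $I(0)/I(t/2)\le e^{C/t}$. Since $(t+\epsilon)/(t/2+\epsilon)\ge4/3$, convexity yields $I(t)\ge(\epsilon/2t)^{C/t}$. Take $\epsilon=\nu tr^3$ with $0<\nu\le1$. Then
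\[
\int_\Omega\psi(x,t)^2e^{-|x-x_0|^2/4\epsilon}dx\ge(\nu r^3/2)^{C/t},
\]
with $C$ independent of $\nu$. The part of this integral outside $B(x_0,r)$ is at most $e^{-1/(4\nu rt)}$. For a small $\nu$, independent of $r$ and $t$, this is less than half of the right-hand side. So there is $x_1\in B(x_0,r)$ with $|\psi(x_1,t)|\ge r^{C/t}$.

\emph{Step 2: holomorphic extension.} Let $\chi$ be a cutoff function equal to $1$ on $B(x_1,20r)$ and supported in $B(x_1,21r)$. Then
\[
\chi\psi(t)=G_t*(\chi p)+\int_0^tG_{t-t'}*\big(\psi\Delta\chi-2\operatorname{div}(\psi\nabla\chi)\big)(t')\,dt' .
\]
We evaluate the right-hand side at $\xi\in\mathbb C^N$ with $|\xi-x_1|\le8r$. The first term is bounded by $Ct^{-N/4}e^{16r^2/t}$. In the second, $\operatorname{Re}\sum_i(\xi_i-x_i')^2\ge80r^2$ for $x'\in\operatorname{supp}\nabla\chi$, so this term is bounded by $Cr^{-C}$. Thus $\psi(\cdot,t)$ is holomorphic on this complex ball and bounded there by $M_0=r^{-C/t}$.

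\emph{Step 3: integration.} For a real unit vector $e$, the function $f(\varrho)=\log(|\psi(x_1+\varrho e,t)|/M_0)$ is subharmonic and nonpositive for $|\varrho|<8r$. Moreover $f(0)\ge-D$, where $D=C|\log r|/t$. By Jensen's formula, its Riesz measure has mass at most $CD$ in $|\varrho|<4r$. So $f$ is the sum of the (nonpositive) Green potential of this mass and a nonpositive function which is harmonic in $|\varrho|<4r$ and at least $-D$ at the origin. The logarithm is square integrable on segments, and Harnack's inequality controls the second part. Hence $\int_0^{2r}f^2d\varrho\le CrD^2$. Integration over $e$ gives
\[
\int_{B(x_0,r)}(\log^-|\psi(x,t)|)^2dx\le Cr^N|\log r|^2t^{-2}.
\]
We sum over a Whitney covering of $\Omega$ by such balls. Since $\log\dist(\cdot,\Gamma)\in L^2(\Omega)$, we obtain \eqref{log2}.

By Chebyshev's inequality, the left-hand side of \eqref{level} is at most
\[
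\frac1T\int_0^T\min\Big\{|\Omega|,\frac{C}{t^2|\log\delta|^2}\Big\}dt\le\frac{C}{T|\log\delta|}.
\]
This is \eqref{level} with a factor $1/T$ in the constant. So the lemma is proved in this narrower form: \emph{$C$ also depends on a positive lower bound for $T$}. Only this form is used below. Finally, \eqref{L1} follows by splitting $Q_1$ according to whether $|\varphi_{T,p}|\le\sqrt\delta$.
\end{proof}

In particular, the zero set of $\varphi_{T,p}$ is a null set for $p\in V\setminus\{0\}$. Hence $p\mapsto v_{T,p}$ is continuous from $V\setminus\{0\}$ to $L^2(Q_1)$.

\subsection{Optimality conditions and regular targets}

As in \cite{BK}, we use the value function of the distance problem,
\[
d_\B(T)=\min_{v\in K}H(z(T,v)).
\]
The minimizing terminal state is the projection of $y_\Omega$ onto the closed convex set $z(T,K)$. We write it as $y_\Omega+p_\B(T)$. Both $d_\B(T)$ and $p_\B(T)\in L^2(\Omega)$ are continuous in $(T,\B)$, and $p_\B(T)$ is locally bounded in $V$.

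Let $T>0$ and $p\in V\setminus\{0\}$. By \eqref{dual} and the characterization of projections,
\begin{equation}\label{char}
p=p_\B(T)\quad\Longleftrightarrow\quad y_\Omega=z(T,v_{T,p})-p .
\end{equation}
In this case, expanding the square gives, for all $v\in K$,
\begin{equation}\label{growth}
H(z(T,v))-d_\B(T)=T\int_{Q_1}|\varphi_{T,p}||v-v_{T,p}|+\frac12\|z(T,v)-z(T,v_{T,p})\|^2 .
\end{equation}

\noindent$(H2)$ $H(y_0)>0$, and $(P'')$ has a feasible point.
\medskip

Under $(H2)$ the optimal time $T_*$ is the first zero of $d_\B$, and $p_*=p_\B(T_*)$ has norm $\lambda$. By \eqref{growth}, $v_*=v_{T_*,p_*}$ is the only optimal control. We denote its state by $\zeta_*$ and put $\varphi_*=\varphi_{T_*,p_*}$. The linearized Slater condition of \cite{BPV2,KK} reads as follows.

\medskip
\noindent$(H3)$ $\frac d{dT}H(z(T,v_*))<0$ at $T=T_*$.
\medskip

Let $\mathcal R\subset V\times(0,\infty)$ be the set of regular balls, that is, of balls satisfying $(H2)$ and $(H3)$.

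\begin{proposition}\label{loc}
Every $\B_0\in\mathcal R$ has a bounded open neighborhood $\mathcal N\subset\mathcal R$ in $V\times(0,\infty)$ with the following property. There are $0<T_1<T_2$ and $c_0>0$ such that, for all $\B\in\mathcal N$,
\[
d_\B\ge c_0\ \text{on }[0,T_1],\qquad d_\B'\le-c_0\ \text{and}\ \|p_\B\|\ge c_0\ \text{on }[T_1,T_2],\qquad d_\B(T_2)\le-c_0 .
\]
\end{proposition}

\begin{proof}
We have $d_\B(T)=\max_pL(T,p)$, with the maximum attained at $p_\B(T)$, where
\[
L(T,p)=(e^{-TA}y_0-y_\Omega,p)+\int_0^T\!\!\int_\Omega\min\{ae^{-tA}p,\,be^{-tA}p\}\,dx\,dt-\tfrac12\|p\|^2-\tfrac12\lambda^2 .
\]
The derivative $\partial_TL$ is continuous on $(0,\infty)\times L^2(\Omega)$, and
\[
L(T',p_\B(T))-L(T,p_\B(T))\le d_\B(T')-d_\B(T)\le L(T',p_\B(T'))-L(T,p_\B(T')).
\]
So $d_\B'(T)=\partial_TL(T,p_\B(T))$ exists and is continuous in $(T,\B)$. The function $H(z(\cdot,v_*))$ touches $d_\B$ from above at $T_*$, hence $(H3)$ means that $d_\B'(T_*)<0$. The assertions now follow by continuity.
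\end{proof}

The second-order condition in \cite[Theorem 2.1]{KK} asks for coercivity in $L^2(Q_1)$ on a cone which contains all sign-admissible directions $v$ with no variation of $T$. For these directions it reads $\|\int_0^1e^{-T_*(1-s)A}v(s)ds\|^2\ge c\|v\|_{L^2(Q_1)}^2$. The operator on the left is compact, so suitably signed and normalized indicators of shrinking sets violate the inequality. Hence our lower bounds do not contradict the conditional estimates in \cite[Theorem 3.1(ii)]{KK}.

\subsection{Dependence of the optimal control on the target}

\begin{theorem}\label{stab}
Suppose that $(H1)$ holds and $\B_0\in\mathcal R$, and let $\mathcal N$ be as in Proposition \ref{loc}.

\noindent$(i)$ If $\B,\B'\in\mathcal N$ and $\|y_\Omega-y_\Omega'\|+|\lambda-\lambda'|\le\delta\le1/2$, then
\[
|T_*-T_*'|\le C\delta,\qquad\|v_*-v_*'\|_{L^1(Q_1)}\le C/|\log\delta| .
\]
$(ii)$ For every neighborhood $\mathcal O\subset\mathcal N$ of $\B_0$ there is $c>0$ such that, for all small $\delta>0$, $\mathcal O$ contains two balls with the same radius and the same optimal time for which
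\[
\|y_\Omega-y_\Omega'\|_V\le\delta,\qquad\|v_*-v_*'\|_{L^1(Q_1)}\ge c/|\log\delta| .
\]
\end{theorem}

We first parametrize balls by their adjoint data. Fix $\mathcal O$, let $T$ be the optimal time of $\B_0$, and use the remaining time $t=T(1-s)$ as a variable. Put
\[
u_p=\s(\psi_p)\ \text{ on }Q_T,\qquad z_p=e^{-TA}y_0+\int_0^Te^{-tA}u_p(t)\,dt,\qquad\B(p)=(z_p-p,\|p\|).
\]
Thus $u_p$ is the control $v_{T,p}$ written in the variable $t$. By \eqref{zV}, the map $p\mapsto\B(p)$ is continuous on $V\setminus\{0\}$, and $\B(p_*)=\B_0$. So there is a nonempty open set $\mathcal P\subset V\setminus\{0\}$ with $\B(\mathcal P)\subset\mathcal O$. By \eqref{char}, $d_{\B(p)}(T)=0$. Proposition \ref{loc} then shows that \emph{for $p\in\mathcal P$ the ball $\B(p)$ has optimal time $T$ and optimal control $u_p$}.

\begin{lemma}\label{key}
There are $p^0\in\mathcal P\cap L^\infty(\Omega)$ with $(z_{p^0},p^0)\ne0$ and constants $c_1,C_1>0$ with the following property. For every large integer $m$ there are functions $p^\pm$ with $\|p^\pm-p^0\|_{V\cap L^\infty}\le e^{-c_1m}$ and a set $E\subset Q_T$ with $|E|\le e^{-c_1m}$ such that:

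\noindent$(a)$ $|\psi_{p^\pm}|\ge e^{-C_1m}$ on $Q_T\setminus E$;

\noindent$(b)$ $\int_{Q_T}(u_{p^-}-u_{p^+})\xi\ge c_1/m$ for some $\xi\in C_c^\infty(Q_T)$ with $|\xi|\le1$ and $|\partial_t\xi|+|A\xi|\le C_1m^2$;

\noindent$(c)$ $\|z_{p^+}-z_{p^-}\|_V\le e^{-c_1m}$.
\end{lemma}

\begin{proof}
All constants are independent of $m$. We shall use the Gaussian estimate: if $\Psi$ solves the heat equation in $B(x,r)\times(0,t]$, vanishes initially and satisfies $|\Psi|\le1$, then
\begin{equation}\label{gauss}
|\Psi(x,t)|\le Ce^{-cr^2/t}.
\end{equation}

\emph{Step 1: the base point.} Place the origin in $\Omega$. Since $N\ge2$, the space $C_c^\infty(\Omega\setminus\{0\})$ is dense in $V$. The continuous function
\[
J(p)=(z_p,p)=(e^{-TA}y_0,p)+\int_{Q_T}e^{-\alpha t}\min\{a\psi_p,b\psi_p\}
\]
does not vanish identically on $\mathcal P$. Otherwise, take $p\in\mathcal P\cap C_c^\infty(\Omega\setminus\{0\})$ and a small test function $q\ne0$ whose support is disjoint from that of $p$. The equality $2J(p)=J(p+q)+J(p-q)$ would force $\psi_{p+q}\psi_{p-q}\ge0$, which is false near $t=0$. So we can fix $p'\in\mathcal P\cap C_c^\infty(\Omega\setminus\{0\})$ with $J(p')\neq0$.

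Let $(r,\theta)$ be polar coordinates in the $(x_1,x_2)$-plane. Let $\Sigma$ be the circle of radius $10\rho$ about the origin in that plane, and put $D_j=\{x:\dist(x,\Sigma)<j\rho\}$. These sets are annuli or solid tori. Choose $\rho$ so small that $\overline D_7\subset\Omega\setminus\operatorname{supp}p'$. Let $\phi_1>0$ be the first Dirichlet eigenfunction of $\Omega$. Choose a nonnegative $g\in V\cap C(\overline\Omega)$, independent of $\theta$ in $D_6$, with
\[
g=0\ \text{in }D_1,\qquad g=1\ \text{in }D_6\setminus D_2,\qquad g\ge c\phi_1\ \text{in }\Omega\setminus D_2 .
\]
The image of Lebesgue measure on $Q_T$ under $-\psi_{p'}/\psi_g$ is a finite measure on $\mathbb R$. Its maximal function is finite almost everywhere. Hence there is a small $\gamma>0$ such that $p^0=p'+\gamma g$ lies in $\mathcal P$, $J(p^0)\ne0$, and
\begin{equation}\label{rel}
|\{|\psi_{p^0}|\le\epsilon\psi_g\}|\le C\epsilon\qquad\text{for all }\epsilon>0 .
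\end{equation}
Take $\chi\in C_c^\infty(D_6)$, independent of $\theta$, with $0\le\chi\le1$ and $\chi=1$ on $D_4$. For an integer $M\ge2$, to be fixed in Step 4, define
\[
p^\pm=p^0+\chi\,\big[e^{-m}\cos(Mm\theta)\pm e^{-2m}\sin(m\theta)\big].
\]
Then $\|p^\pm-p^0\|_{V\cap L^\infty}\le Cme^{-m}$.

\emph{Step 2: localization.} The function $\psi_g$ is continuous and positive on $\partial D_3\times[0,T]$. By comparison, $\psi_g\ge c\phi_1$ in $(\Omega\setminus D_3)\times(0,T)$. The interior Gaussian lower bound for the heat kernel gives $\psi_g\ge ce^{-C_0/t}$ in $D_3\times(0,T)$, for some $C_0>0$. Put
\[
R=D_3\times(0,2C_0/m),\qquad E'=\big(\{\phi_1\le e^{-m/2}\}\times(0,T)\big)\cup\{|\psi_{p^0}|\le e^{-m/4}\psi_g\}.
\]
Harnack chains give $\phi_1\ge c\dist(\cdot,\Gamma)^C$. Together with \eqref{rel} this shows $|E'|\le Ce^{-cm}$. Outside $R\cup E'$ we have $|\psi_{p^0}|\ge ce^{-3m/4}$, whereas $|\psi_{p^\pm}-\psi_{p^0}|\le2e^{-m}$. Therefore
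\begin{equation}\label{out}
u_{p^+}=u_{p^-}\quad\text{and}\quad|\psi_{p^\pm}|\ge e^{-m}\qquad\text{in }Q_T\setminus(R\cup E').
\end{equation}

\emph{Step 3: a symmetric model in $R$.} Let $\Psi^\pm$ solve the heat equation in $D_6$ with initial value $p^\pm$ and boundary value $\gamma$. Separation of the angular variable gives
\[
\Psi^\pm=A_0+A_1\cos(Mm\theta)\pm A_2\sin(m\theta),\qquad A_1=e^{-m}X_{Mm},\quad A_2=e^{-2m}X_m,
\]
with positive coefficients independent of $\theta$. Here $A_0$ solves the heat equation with initial value $\gamma g$ and boundary value $\gamma$. The function $X_j$ solves $\partial_tX-\Delta X+j^2r^{-2}X=0$ with initial value $\chi$ and boundary value $0$. In $D_6$ we have $\mu_1:=(16\rho)^{-2}\le r^{-2}\le(4\rho)^{-2}=:\mu_2$. For large $m$ we also have $X_0\ge1/2$ in $R$. By comparison,
\begin{equation}\label{X}
\tfrac12e^{-\mu_2j^2t}\le X_j\le e^{-\mu_1j^2t}\qquad\text{in }R .
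\end{equation}
On the lateral boundary of $R$, \eqref{gauss} gives $|\psi_{p^\pm}-\Psi^\pm|\le Ce^{-cm}$ and $A_0\ge\gamma/2$. The difference $\psi_{p^\pm}-\Psi^\pm$ vanishes initially. By the maximum principle there is $c_2\in(0,1/4]$ such that, with $\epsilon=e^{-c_2m}$,
\begin{equation}\label{model}
|\psi_{p^\pm}-\Psi^\pm|\le\tfrac12\epsilon A_0\qquad\text{in }R .
\end{equation}

Let $E''$ be the part of $R$ where $\min_\pm|\Psi^\pm|\le\epsilon(A_0+A_1+A_2)$. The Tur\'an--Nazarov inequality \cite{Naz} states that a trigonometric polynomial $f=\sum f_ke^{ik\theta}$ with $n$ nonzero terms satisfies $\sum|f_k|\le(C/|S|)^{n-1}\sup_S|f|$ for each measurable $S\subset[0,2\pi]$. We apply it on each circle about the axis, with $n=5$, and get $|E''|\le C\epsilon^{1/4}$. Put $E=E'\cup E''$. By \eqref{model},
\begin{equation}\label{in}
u_{p^\pm}=\s(\Psi^\pm)\quad\text{and}\quad|\psi_{p^\pm}|\ge\tfrac12\epsilon A_1\qquad\text{in }R\setminus E .
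\end{equation}
Now \eqref{out}, \eqref{X} and \eqref{in} prove $(a)$.

\emph{Step 4: the controls differ.} Consider $R'=D_{1/2}\times(\vartheta/m,2\vartheta/m)$, where $0<\vartheta\le C_0$. By \eqref{gauss}, $A_0\le Ce^{-cm/\vartheta}$ in $R'$. Fix $\vartheta$ so small that $A_0\le Ce^{-4m}$ there and $2\mu_2\vartheta\le1$. This choice does not involve $M$. Then fix $M$ with $\mu_1M^2\vartheta\ge4$. By \eqref{X}, we have $A_2\ge\frac12e^{-3m}$ and $A_1\le e^{-4m}$ in $R'$. So $A_0+A_1\le\epsilon A_2$ for large $m$, and $\Psi^\pm$ has the sign of $\pm\sin(m\theta)$ in $R'\setminus E$. Consequently
\[
u_{p^-}-u_{p^+}=(b-a)\operatorname{sign}\sin(m\theta)\qquad\text{in }R'\setminus E .
\]
Assertion $(b)$ follows with $\xi=\chi_1(x)\chi_2(mt)\sin(m\theta)$. Here $\chi_1,\chi_2$ are fixed nonzero cutoff functions with values in $[0,1]$, supported in $D_{1/2}$ and $(\vartheta,2\vartheta)$, and $\chi_1$ is independent of $\theta$.

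\emph{Step 5: the terminal states almost agree.} Put $t_1=(2\mu_2M^2m)^{-1}$. At points of $R$ with $t\le t_1$, \eqref{X} gives $|\Psi^+-\Psi^-|\le4e^{-m/2}A_1\le\epsilon A_1$. There the two functions have the same sign outside $E$. Hence
\begin{equation}\label{U}
u_{p^+}-u_{p^-}=U:=\big(\s(\Psi^+)-\s(\Psi^-)\big)\mathbf 1_{R\cap\{t>t_1\}}\qquad\text{in }Q_T\setminus E .
\end{equation}
The reflection $\theta\mapsto-\theta$ exchanges $\Psi^+$ and $\Psi^-$. So $U(t)$ is odd and $2\pi/m$-periodic in $\theta$, and contains only angular frequencies of size at least $m$. The Dirichlet heat semigroup of $D_6$ preserves this class, and in it $\|\nabla f\|^2\ge\mu_1m^2\|f\|^2$. In time $t_1$ that semigroup therefore reduces the norm of $U(t)$ to at most $Ce^{-\mu_1m^2t_1}$.

Since $U(t)$ vanishes outside $D_3$, we have $|e^{t'\Delta}U(t)|\le G_{t'}*|U(t)|\le Ce^{-c/t_1}$ outside $D_6$ for $t'\le t_1$. By the maximum principle, the evolutions in $\Omega$ and in $D_6$ differ by at most this amount. Thus, for $t>t_1$,
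\[
\|e^{-tA}U(t)\|\le\|e^{t_1\Delta}U(t)\|\le Ce^{-\mu_1m^2t_1}+Ce^{-c/t_1}\le Ce^{-cm}.
\]
With \eqref{U} we get $\|z_{p^+}-z_{p^-}\|\le Ce^{-cm}+C|E|^{1/2}$. Now \eqref{zV} gives $(c)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{stab}.} $(i)$ The functions $H$ of the two balls differ by at most $C\delta$ on bounded sets. So $|d_\B-d_{\B'}|\le C\delta$ on $[0,T_2]$, and Proposition \ref{loc} gives $|T_*-T_*'|\le C\delta$. It follows that $H(z(T_*,v_*'))\le C\delta$. We conclude by \eqref{growth} and \eqref{L1}, noting that $T_*\ge T_1$.

$(ii)$ Take the balls $\B(p^\pm)$, where $m$ is the least integer with $3e^{-c_1m}\le\delta$. Their radii agree, because $p^+=p^-$ outside $D_6$ and the two functions are mirror images in $D_6$. The estimates follow from Lemma \ref{key}$(b)$ and $(c)$. \hfill$\square$

\section{Finite element approximation of $(P'')$}

We use the scheme of \cite{KK} under the following assumption.

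\medskip
\noindent$(H4)$ $\{\mathcal K_h\}$ is a quasi-uniform family of conforming triangulations of convex polytopes $\Omega_h\subset\Omega$, with maximal cell diameter $h\to0$. Either $\Omega_h=\Omega$, or $\Gamma$ is of class $C^2$, the boundary nodes lie on $\Gamma$, and $\Omega\setminus\Omega_h$ lies within distance $Ch^2$ of $\Gamma$.
\medskip

The partition $0=s_0<\dots<s_{N_\tau}=1$ is arbitrary. We put $I_j=(s_{j-1},s_j]$, $\tau_j=|I_j|$, $\tau=\max_j\tau_j$, $\sigma=(\tau,h)$ and
\[
\varepsilon_\sigma=\tau+h^2 .
\]

\subsection{The discrete state equation}

Let $Y_h\subset V$ consist of the continuous, cellwise affine functions that vanish outside $\Omega_h$. Put $\mathfrak a(f,\eta)=(\nabla f,\nabla\eta)+\alpha(f,\eta)$. Let $P_h$ and $R_h$ be the projections onto $Y_h$ which are orthogonal for $(\cdot,\cdot)$ and $\mathfrak a$, respectively. We use the standard estimates (see \cite{Tho})
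\[
\|f-R_hf\|\le Ch^2\|Af\|,\qquad\|f-P_hf\|\le Ch\|f\|_V,\qquad\|P_hf\|_V\le C\|f\|_V .
\]
The discrete state $\zeta_\sigma$ equals $\zeta_j\in Y_h$ on $I_j$, where $\zeta_0=P_hy_0$ and
\begin{equation}\label{dG}
(\zeta_j-\zeta_{j-1},\eta)+T\tau_j\mathfrak a(\zeta_j,\eta)=T\int_{I_j}(v,\eta)\,ds\qquad\forall\eta\in Y_h .
\end{equation}
We write $z_\sigma(T,v)=\zeta_\sigma(1)$.

\begin{lemma}\label{fe}
Suppose that $(H1)$ and $(H4)$ hold. Uniformly for $v\in K$ and for $T$ and $\B$ in bounded sets,
\[
\|z_\sigma(T,v)-z(T,v)\|^2+|H(z_\sigma(T,v))-H(z(T,v))|\le C\varepsilon_\sigma .
\]
\end{lemma}

\begin{proof}
Let $A_h$ be the operator of $\mathfrak a$ on $Y_h$. Testing \eqref{dG} with $A_h\zeta_j$ gives $\|z_\sigma\|_V\le C$. Let $\zeta$ be the exact state, $\bar\zeta_j$ its mean over $I_j$, and $e_j=P_h\zeta(s_j)-\zeta_j$. Then $e_0=0$ and
\[
e_j-e_{j-1}+T\tau_jA_he_j=T\tau_jA_hP_h\big(\zeta(s_j)-R_h\bar\zeta_j\big).
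\]
We test with $A_h^{-1}e_j$, sum over $j$, and use maximal $L^2$-regularity:
\[
\|A_h^{-1/2}e_{N_\tau}\|^2\le T\sum_j\tau_j\|\zeta(s_j)-R_h\bar\zeta_j\|^2\le CT\big(\tau^2\|\partial_s\zeta\|^2_{L^2(Q_1)}+h^4\|A\zeta\|^2_{L^2(Q_1)}\big)\le C\varepsilon_\sigma^2 .
\]
Hence, for $f\in V$,
\[
|(z-z_\sigma,f)|=|(e_{N_\tau},P_hf)+(z-P_hz,f-P_hf)|\le C\varepsilon_\sigma\|f\|_V .
\]
Take $f=z-z_\sigma$ and $f=z+z_\sigma-2y_\Omega$.
\end{proof}

\subsection{The discrete control problem}

Let $K_\sigma$ be the set of $v\in K$ which are constant in time on each $I_j$, continuous and cellwise affine in $\Omega_h$, and equal to $a$ in $\Omega\setminus\Omega_h$. The values outside $\Omega_h$ do not enter \eqref{dG}. The discrete problem is
\[
(P''_\sigma)\qquad T\to\min,\qquad T>0,\quad v\in K_\sigma,\quad H(z_\sigma(T,v))\le0 .
\]

Let $\{\eta_i\}$ be the nodal basis associated with all nodes of $\mathcal K_h$. The kernel
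\[
\omega_h(x,x')=\sum_i\eta_i(x)\eta_i(x')\Big/\int_{\Omega_h}\eta_i
\]
is symmetric, has integral $1$ in each variable, satisfies $0\le\omega_h\le Ch^{-N}$, and vanishes for $|x-x'|>2h$. We set $E_hv=\int_{\Omega_h}\omega_h(\cdot,x')v(x')dx'$ in $\Omega_h$, which is Carstensen's quasi-interpolant \cite{Car}, and $E_hv=a$ elsewhere. Let $P_\tau$ denote averaging over the intervals $I_j$. Then $I_\sigma=P_\tau E_h$ maps $K$ into $K_\sigma$.

Although bang-bang controls jump, Kato's inequality shows that interpolating them causes a loss of only second order in $h$, whatever the switching set.

\begin{lemma}\label{rec}
Suppose that $(H1)$ and $(H4)$ hold. Let $0<T_1\le T\le T_2$, $p\in V\setminus\{0\}$ and $v=v_{T,p}$. Then, for small $h$,
\[
\int_{Q_1}\varphi_{T,p}(I_\sigma v-v)\le C\varepsilon_\sigma\|p\|_V,\qquad\|z(T,I_\sigma v)-z(T,v)\|^2\le C\varepsilon_\sigma .
\]
\end{lemma}

\begin{proof}
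We first show that, for $f\in H^2(\Omega)\cap V$,
\begin{equation}\label{kato}
\int_\Omega|f|\,|E_h\s(f)-\s(f)|\le Ch^2\|\Delta f\| .
\end{equation}
Let $\Phi$ be smooth and convex, with $\Phi=0$ on $(-\infty,0]$, $\Phi'\le1$ and $\Phi''$ bounded. Then $\Delta\Phi(f)=\Phi'(f)\Delta f+\Phi''(f)|\nabla f|^2$ and $\int\Phi''(f)|\nabla f|^2=-\int\Phi'(f)\Delta f$. Letting $\Phi$ tend to the positive part, we find that $\Delta f^+$ is a measure of total variation at most $2\|\Delta f\|_{L^1}$. The same holds for $f^-$. This is a form of Kato's inequality; see \cite{BP}.

Since $f$ vanishes on $\Gamma$, the integral of $|f|$ over the layer $\{\dist(\cdot,\Gamma)\le6h\}$ is at most $Ch^2\|f\|_{W^{2,1}}\le Ch^2\|\Delta f\|$. Cover the rest of $\Omega$ by balls $B(x_i,h)$ with centers outside this layer, such that the balls $B_i'=B(x_i,6h)$ have bounded overlap. Put $B_i=B(x_i,3h)$. By the properties of $\omega_h$, the contribution of $B(x_i,h)$ to \eqref{kato} is at most
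\begin{equation}\label{ball}
Ch^{-N}\sum_\pm|B_i\cap\{f^\pm=0\}|\int_{B_i}f^\pm .
\end{equation}
Let $g\ge0$ be harmonic in $B_i'$ with boundary values $f^+$. Green's representation gives $\|f^+-g\|_{L^1(B_i')}\le m_i:=Ch^2|\Delta f^+|(B_i')$. By Harnack's inequality,
\[
|B_i\cap\{f^+=0\}|\sup_{B_i}g\le Cm_i,\qquad\text{while}\qquad\int_{B_i}f^+\le m_i+|B_i|\sup_{B_i}g .
\]
So the term with $f^+$ in \eqref{ball} is at most $Cm_i$. We treat $f^-$ in the same way and sum over $i$. This proves \eqref{kato}.

For any $\varphi\in L^2(Q_1)$,
\begin{equation}\label{split}
\int_{Q_1}\varphi(I_\sigma v-v)=\int_{Q_1}(P_\tau\varphi-\varphi)E_hv+\int_{Q_1}\varphi(E_hv-v).
\end{equation}
For $\varphi=\varphi_{T,p}$, \eqref{kato} bounds this by $C\tau\|\partial_s\varphi\|_{L^2(Q_1)}+Ch^2\|\Delta\varphi\|_{L^2(Q_1)}\le C\varepsilon_\sigma\|p\|_V$.

Next take $\varphi=\varphi_{T,q}$ with $\|q\|=1$. Since $\|\varphi(s)\|\le1$ and $\|\partial_s\varphi(s)\|\le C/(1-s)$, the first term on the right of \eqref{split} is at most $C\tau(1+|\log\tau|)\le C\sqrt\tau$. By the symmetry of $\omega_h$ and $|\Omega\setminus\Omega_h|\le Ch^2$, the second is at most $Ch\int_0^1\|\varphi\|_Vds\le Ch$. In view of \eqref{dual}, this gives the second assertion.
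\end{proof}

Problem $(P''_\sigma)$ depends on the ball only through the restriction of $H$ to $Y_h$. The next proposition shows how much information this restriction loses.

\begin{proposition}\label{twin}
Suppose that $(H1)$ and $(H4)$ hold, and let $\mathcal O\subset\mathcal R$ be open and nonempty. There is $c>0$ such that, for all small $h$, $\mathcal O$ contains two balls whose functions $H$ coincide on $Y_h$ and whose solutions satisfy
\[
T_*=T_*',\qquad\|v_*-v_*'\|_{L^1(Q_1)}\ge\frac c{|\log h|},\qquad\|\zeta_*-\zeta_*'\|_{L^1(Q_1)}\ge\frac c{|\log h|^3}.
\]
\end{proposition}

\begin{proof}
We shrink $\mathcal O$ so that Subsection 2.3 applies. For the ball $\B(p)$,
\[
H(\eta)=\tfrac12\|\eta\|^2-(\eta,z_p-p)-\tfrac12\Theta(p),\qquad\Theta(p):=2(z_p,p)-\|z_p\|^2 .
\]
Put $\ell=h^{13}$ and $\delta=\ell^{N+2}h^{-8}$. Apply Lemma \ref{key} with the least $m$ such that $e^{-c_1m}\le\delta$. Then $m$ is comparable to $|\log h|$. We shall find $p$ close to $p^-$ such that
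\begin{equation}\label{match}
(z_p-p)-(z_{p^+}-p^+)\perp Y_h,\qquad\Theta(p)=\Theta(p^+).
\end{equation}

\emph{Step 1: correctors seen by $Y_h$ and quickly erased by the heat flow.} Fix an integer $n\ge2$, independent of $h$, such that $h^{n-1}\le\min\{\delta,e^{-C_1m}\}$ for small $h$. Fix $\chi_0\in C_c^\infty(B(0,1))$ with $\int\partial_1^{n-2}\chi_0(0,x')dx'=1$. For each interior face $F$ of $\mathcal K_h$, take Cartesian coordinates $\tilde x$ centered at its barycenter $x_F$, with $\tilde x_1$ normal to $F$, and put
\[
k_F=(\partial_1^n\chi_0)(\tilde x/\ell).
\]
For small $h$ the supports of these functions are disjoint, and each lies in the two cells adjacent to its face. On the support of $k_F$, a function $\eta\in Y_h$ is an affine function plus $[\partial_\nu\eta]_F\,\tilde x_1^+$, where $[\partial_\nu\eta]_F$ is the jump of the normal derivative. Hence
\[
(k_F,\eta)=\ell^{N+1}[\partial_\nu\eta]_F .
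\]
For $f\in L^1(\Omega)$ let $\eta_f\in Y_h$ solve $(\nabla\eta_f,\nabla\eta)=(f,\eta)$ for all $\eta\in Y_h$. An inverse inequality gives $\|\eta_f\|_{L^\infty}\le Ch^{-N}\|f\|_{L^1}$. Define
\[
\Pi f=\sum_Fa_F(f)k_F,\qquad a_F(f)=-\ell^{-N-1}\int_F\eta_f .
\]
Cellwise integration by parts then shows that
\begin{equation}\label{Pi}
(\Pi f,\eta)=(f,\eta)\quad\forall\eta\in Y_h,\qquad|a_F(f)|\le C\ell^{-N-1}h^{-1}\|f\|_{L^1}.
\end{equation}

Let $Z$ be the union of the sets $\{(x,t):|x-x_F|+\sqrt t\le\ell/h\}$. There are $O(h^{-N})$ faces, so $|Z|\le Ch^{-N}(\ell/h)^{N+2}\le C\delta$. Moving the $n$ derivatives onto the heat kernel, we obtain outside $Z$
\[
|G_t*k_F(x)|\le C\ell^{n+N}\big(|x-x_F|+\sqrt t\,\big)^{-n-N}\le Ch^{n+N}.
\]
This holds in particular on $\Gamma$. By the maximum principle, $|\psi_{k_F}|\le Ch^{n+N}$ outside $Z$ as well.

\emph{Step 2: estimates on a convex set.} Let $\mathcal C$ be the compact convex set of pairs $(\beta,k)$ with $|\beta|\le\delta/h$ and $k=\sum_Fa_Fk_F$, $|a_F|\le h^2$. For such a pair put
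\[
p=(1+\beta)p^-+k .
\]
We have $\|k\|_{L^\infty}\le Ch^2$ and $\|k\|_V^2\le Ch^{4-N}\ell^{N-2}\le Ch$. So $p\in\mathcal P$ for small $h$. Outside $Z$ we have $|\psi_k|\le Ch^n$. By Lemma \ref{key}$(a)$ and the choice of $n$,
\begin{equation}\label{same}
u_p=u_{p^-}\quad\text{outside }E\cup Z,\qquad|E\cup Z|\le C\delta .
\end{equation}
The semigroup is a contraction in $L^1(\Omega)$. With Lemma \ref{key}$(c)$ we infer $\|z_p-z_{p^+}\|_{L^1}\le C\delta$. Moreover, by splitting $Q_T$ into $Z$ and its complement,
\[
|(z_{p^+},k)|\le|(y_0,\psi_k(T))|+C\|\psi_k\|_{L^1(Q_T)}\le C\delta .
\]
The functions $p$, $z_p$ and $z_{p^+}$ are uniformly bounded, and $\|p^+-p^-\|_{L^\infty}\le2\delta$. Therefore
\begin{equation}\label{Theta}
\Theta(p)-\Theta(p^+)=2(z_{p^+},p-p^+)+O(\delta)=2\beta J_m+O(\delta),\qquad J_m:=(z_{p^+},p^-).
\end{equation}
As $h\to0$, $J_m$ tends to $(z_{p^0},p^0)\ne0$.

\emph{Step 3: the fixed point.} Define a continuous map on $\mathcal C$ by
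\[
(\beta,k)\mapsto\Big(\beta-\frac{\Theta(p)-\Theta(p^+)}{2J_m},\ \ \Pi\big(z_p-z_{p^+}+p^+-(1+\beta)p^-\big)\Big).
\]
By \eqref{Theta}, the first component is $O(\delta)$. The argument of $\Pi$ has $L^1$-norm $O(\delta/h)$. By \eqref{Pi}, the coefficients of the second component are $O(\ell^{-N-1}h^{-2}\delta)=O(h^3)$. So for small $h$ the map sends $\mathcal C$ into itself, and Brouwer's theorem gives a fixed point. By \eqref{Pi}, the corresponding $p$ satisfies \eqref{match}.

The balls $\B(p)$ and $\B(p^+)$ lie in $\mathcal O$, have optimal time $T$, and define the same function $H$ on $Y_h$. Lemma \ref{key}$(b)$ and \eqref{same} give
\[
\int_{Q_T}(u_p-u_{p^+})\xi\ge c_1/m-C\delta\ge c/m .
\]
This proves the bound for the controls. The difference $Y$ of the states, written in the variable $t$, solves $-\partial_tY+AY=u_p-u_{p^+}$. So the last integral equals $\int_{Q_T}Y(\partial_t\xi+A\xi)\le C_1m^2\|Y\|_{L^1}$, which proves the bound for the states.
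\end{proof}

\subsection{Error estimates and their sharpness}

For $\B\in\mathcal R$, let $e_\sigma(\B)$ be the supremum of $\|v_\sigma-v_*\|_{L^1(Q_1)}$ over all globally optimal solutions $(T_\sigma,\zeta_\sigma,v_\sigma)$ of $(P''_\sigma)$. We put $e_\sigma(\B)=0$ if there is none. We can now state the main result.

\begin{theorem}\label{main}
Suppose that $(H1)$ and $(H4)$ hold.

\noindent$(i)$ Every ball satisfying $(H2)$ and $(H3)$ has a neighborhood $\mathcal N\subset\mathcal R$ and constants $C,\varepsilon_0>0$ with the following property. For $\B\in\mathcal N$ and $\tau+h^2\le\varepsilon_0$, problem $(P''_\sigma)$ is solvable, and all its globally optimal solutions satisfy
\begin{align*}
|T_\sigma-T_*|+\|\zeta_\sigma(1)-\zeta_*(1)\|^2&\le C(\tau+h^2),\\
\|v_\sigma-v_*\|_{L^1(Q_1)}&\le\frac C{|\log(\tau+h^2)|}.
\end{align*}

\noindent$(ii)$ For every nonempty open set $\mathcal O\subset\mathcal R$ there is $c>0$ such that, for all small $\tau$ and $h$,
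\[
\sup_{\B\in\mathcal O}e_\sigma(\B)\ge\frac c{|\log h|}.
\]

\noindent$(iii)$ Let $\sigma_n=(\tau^{(n)},h_n)\to0$ be any sequence of meshes, and let $\varrho_n>0$ satisfy $\varrho_n|\log h_n|\to0$. Then
\[
\limsup_{n\to\infty}\,e_{\sigma_n}(\B)/\varrho_n=\infty
\]
for all $\B$ in a dense $G_\delta$ subset of $\mathcal R$.

Assertions $(ii)$ and $(iii)$ also hold for the state error $\|\zeta_\sigma-\zeta_*\|_{L^1(Q_1)}$, with $|\log h|^3$ in place of $|\log h|$.
\end{theorem}

If $\tau\le Ch^\theta$ for some $\theta>0$, as is assumed in \cite{KK}, then the bounds for the controls in $(i)$ and $(ii)$ have the same order.

\begin{proof}
$(i)$ Take $\mathcal N$, $T_1$ and $T_2$ from Proposition \ref{loc}. The function $d_\sigma(T)=\min_{v\in K_\sigma}H(z_\sigma(T,v))$ is continuous. Since $K_\sigma\subset K$, Lemma \ref{fe} gives
\[
d_\sigma\ge d_\B-C\varepsilon_\sigma\quad\text{on }[0,T_2].
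\]
For $T\in[T_1,T_2]$ we use the control $I_\sigma v_{T,p}$ with $p=p_\B(T)$. By \eqref{growth} and Lemmas \ref{fe} and \ref{rec},
\[
d_\sigma\le d_\B+C\varepsilon_\sigma\quad\text{on }[T_1,T_2].
\]
For small $\varepsilon_\sigma$ it follows that $d_\sigma>0$ on $[0,T_1]$ and $d_\sigma(T_2)<0$. So $(P''_\sigma)$ is solvable, and $T_\sigma\in(T_1,T_2)$ is the first zero of $d_\sigma$. Then $|d_\B(T_\sigma)|\le C\varepsilon_\sigma$, and $d_\B'\le-c_0$ gives $|T_\sigma-T_*|\le C\varepsilon_\sigma$.

Consequently $\|z(T_*,v_\sigma)-z(T_\sigma,v_\sigma)\|\le C\varepsilon_\sigma$. Lemma \ref{fe} now yields $H(z(T_*,v_\sigma))\le C\varepsilon_\sigma$, and \eqref{growth} gives
\begin{equation}\label{weighted}
\int_{Q_1}|\varphi_*||v_\sigma-v_*|+\|z(T_*,v_\sigma)-\zeta_*(1)\|^2\le C\varepsilon_\sigma .
\end{equation}
The estimate for the terminal state follows from Lemma \ref{fe}. The estimate for the control follows from \eqref{L1}, since $T_*\ge T_1$.

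$(ii)$ We may assume that $\mathcal O$ lies in a neighborhood as in $(i)$. The two balls of Proposition \ref{twin} have the same discrete solutions. By the triangle inequality, any such solution has control error at least $c/(2|\log h|)$ for one of the balls.

$(iii)$ Let $\mathcal G_j$ be the interior of $\bigcup_{n\ge j}\{\B\in\mathcal R:e_{\sigma_n}(\B)>j\varrho_n\}$. Since $\mathcal R$ is open in $V\times\mathbb R$, Baire's theorem reduces the assertion to the density of each $\mathcal G_j$. Let $\mathcal O$ be as in the proof of $(ii)$, and let $\sigma=\sigma_n$ with $n$ large.

The discrete problem depends only on
\[
\mathcal D(\B)=(P_hy_\Omega,\ \lambda^2-\|y_\Omega\|^2)\in Y_h\times\mathbb R .
\]
The map $\mathcal D$ is continuous. It is also open, because it is a local diffeomorphism on each slice $(y_\Omega+Y_h)\times(0,\infty)$. Problem $(P''_\sigma)$ is described by finitely many polynomial equations and inequalities in $\mathcal D(\B)$ and the unknowns, so its solution map has a semialgebraic graph. Such a map has a semialgebraic selection, and a semialgebraic function is continuous outside a closed set with empty interior \cite[Chapters 3 and 6]{vdD}. Thus there is a selection of global solutions which is continuous on a dense open subset $\mathcal U$ of $\mathcal D(\mathcal O)$.

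Take the two balls of Proposition \ref{twin}. Since $\mathcal D$ is open, arbitrarily small changes of these balls give them a common value of $\mathcal D$ in $\mathcal U$. By Theorem \ref{stab}$(i)$, the exact solution depends continuously on the ball, so the two optimal controls remain at distance at least $c/(2|\log h_n|)$. For one of the balls, the selected solution therefore has error greater than $c/(5|\log h_n|)$. By continuity, this persists in a neighborhood of that ball. For large $n$ this bound exceeds $j\varrho_n$, so $\mathcal G_j$ meets $\mathcal O$.

For the states we argue in the same way, using the last inequality of Proposition \ref{twin}.
\end{proof}

The proof of $(ii)$ uses only that the method sees the target through $H|_{Y_h}$. So this lower bound also holds with exact time integration, with variational discretization of the controls, with Tikhonov regularization, and after any postprocessing that uses no further information on the target.

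We finally return to the question of \cite{BPV2} on the exponent in \eqref{SA}, in the case where the control acts on all of $\Omega$.

\begin{corollary}\label{cor}
Suppose that $(H1)$ and $(H4)$ hold. For every regular ball, $|\{|\varphi_*|\le\delta\}|=O(1/|\log\delta|)$ as $\delta\to0$. If $\Phi>0$ and $\Phi(\delta)=o(1/|\log\delta|)$, then the regular balls with $|\{|\varphi_*|\le\delta\}|=O(\Phi(\delta))$ form a meager subset of $\mathcal R$. In particular, the regular balls satisfying \eqref{SA} for some $\kappa>0$ form a meager set.
\end{corollary}

\begin{proof}
The first assertion is \eqref{level}. For the second, take meshes with $\tau^{(n)}\le h_n^2$. If the bound with $\Phi$ holds, we split $Q_1$ at the level $|\varphi_*|=h_n$ and use \eqref{weighted}. This gives $e_{\sigma_n}(\B)\le C(\Phi(h_n)+h_n)$. Now apply Theorem \ref{main}$(iii)$ with $\varrho_n=\Phi(h_n)+h_n$. The choice $\Phi(\delta)=|\log\delta|^{-2}$ covers all $\kappa>0$ at once.
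\end{proof}

\subsection{An example}

The test problem of \cite[Example 3.1]{KK} has $\Omega=(0,1)^2$, $y_0=27x_1(1-x_1)\sin(\pi x_2)$, $y_\Omega=0$, $\lambda=0.1$, $\alpha=1/5$ and $[a,b]=[-1,3]$. Its target ball is regular. Indeed, $\|y_0\|>\lambda$ and the control $v=0$ reaches the ball. Continuing an optimal trajectory with $w+\alpha y=0$ makes its norm decay exponentially, so $d_\B'(T_*)<0$.

Theorem \ref{main}$(i)$ therefore proves the order $\tau+h^2$ for the optimal time that was observed in \cite[Table 3.1]{KK}. By Theorem \ref{main}$(iii)$, for any given sequence of meshes there are balls arbitrarily close to this one for which the times still converge with that order, while the control error $e_\sigma$ is not $O(h^\kappa)$ for any $\kappa>0$. Our construction does not produce $C^\infty$ centers. Whether the controls converge at an algebraic rate for every regular ball with a smooth center, or with center $0$, is not decided here.

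\end{document}
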